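# Running Times, Dialogues and Safe Teaching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Angluin and Krikis, a learner searches in the limit for a program in an unknown programming system, its "function box," with the help of a teacher who has another box. A protocol is box-proof if a defective box cannot make it converge to a wrong program, and teacher-proof if a defective teacher cannot. Angluin and Krikis asked whether a task solvable with each of these protections can always be solved with protection against both defects at once. They also proposed the study of noncomputable boxes.

The answer depends on which boxes are admitted. Suppose the learner's box may be any box, computable or not, whose outputs obey a fixed recursive bound. Then every box-proof protocol can be replaced by a fully protected one in which the teacher only announces running times. For recursive boxes, the original setting, this fails and the answer to the question is no. There, full protection can require dialogues of arbitrarily high recursive ordinal rank, and no single fully protected learner is as good as all the others. The answer becomes yes again if every admitted teacher must serve every admitted learner and at least one teacher has an acceptable programming system.

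**Keywords:** teacher, function box, reliable inference, running time, recursive ordinal

## 1. Introduction

Angluin and Krikis (2003) study a teacher and a learner who compute with different machinery. Each has only oracle access to its own programming system, so the teacher's program need not mean anything to the learner. In their main protocol the teacher says how long each example ought to take, and the learner discards programs that are wrong or late.

This protocol is robust. Whatever the learner's box contains, and whatever the teacher says, the learner never settles on a wrong program. It is also optimal in a restricted sense. For a fixed teacher's box, their Theorem 3 and Corollary 3 show that it can match any box-proof protocol at teaching all the partial recursive functions, provided the learner's box is primitive recursive.

Their paper leaves two related matters open.

- Is a running time all that a cautious learner can usefully be told?
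- If a learner can be protected against a bad box, and also against a bad teacher, can it be protected against the two together?

We call protection against the two together *safety*. Section 3 admits learner's boxes that are not computable, assuming only a recursive bound on the size of their answers. For box-proof protocols, both questions then have the answer yes. One fixed learner suffices, and the teacher never needs to hear from it.

Sections 4 and 5 return to recursive boxes, where both answers are no. The optimality theorem is thus true for primitive recursive boxes, false for recursive boxes, and true again when protection is required against all bounded boxes. We construct tasks in which teacher and learner must hold a dialogue to find out how long a program should be allowed to run. Either party, if sound, brings the dialogue to an end, but two defective parties can continue it forever. A safe learner therefore needs its own reason to stop listening. We measure this by an ordinal, and show that the supremum of the ordinals needed is exactly the first nonrecursive ordinal, $\omega_1^{CK}$.

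The ingredients have a long history. Learners that never converge incorrectly were studied by Blum and Blum (1975) and Minicozzi (1976). Without a teacher, it is known to matter whether this is required on the recursive functions or on all total functions; see Zeugmann and Zilles (2008). Our dialogues are a form of pointer chasing (Papadimitriou & Sipser, 1984). Freivalds and Smith (1993) used ordinals to count mind changes, whereas ours count the messages between mind changes. Goldreich, Juba and Sudan (2012) study a related safety condition for communication with an unknown partner.

All our results concern learning in the limit. They do not address efficient teaching.

## 2. Preliminaries

Let $t_0,t_1,\ldots$ be the standard listing of the partial recursive functions. Let $M_j(x)$ be the maximum of $t_j(x)$ and the number of steps taken to compute it. We fix a pairing function $\langle\cdot,\cdot\rangle$ and identify finite sequences with their codes.

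### 2.1. Boxes and protocols

A *box* is a total function $g:\mathbf N^3\to\mathbf N\cup\{?\}$. The *cost* $G_j(x)$ is the least $s$ with $g(j,x,s)\ne{?}$, and $g_j(x)=g(j,x,G_j(x))$. Both are undefined if there is no such $s$.

A recursive box is *universal* if the $g_j$ include every partial recursive function. It is *acceptable* if it also has a recursive composition function. A box $g$ is *$b$-related* to $g'$ if every $g'_i$ has an extension $g_j$ with $G_j(x)\le b(x,G'_i(x))$ for almost all $x$ in the domain of $g'_i$.

Fix a recursive function $\rho(j,x,s)\ge s+1$. A box is *bounded* if every numerical answer $g(j,x,s)$ is at most $\rho(j,x,s)$. For a suitable $\rho$ this includes Turing machines with step counting.

A *protocol* is a pair $(L,T)$ of oracle Turing machines, the learner and the teacher, with boxes $g$ and $g'$ respectively. A *lesson* for $g'$ consists of:

- a partial function $f$, the target;
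- a presentation $I$ of $f$, which lists the pairs $(x,f(x))$ in any order, with repetitions and pauses $*$ allowed;
- an index $i$ such that $g'_i$ extends $f$.

Both machines can read $I$, and only $T$ is given $i$. They take turns, beginning with $L$, and pass a message at the end of each turn. We regard messages as numbers.

From time to time $L$ writes a conjecture. The run *converges to $j$* if some conjecture is $j$ and no later conjecture differs from it. It converges *correctly* if $g_j$ extends $f$, and *incorrectly* otherwise. The steps of a run are those of both machines. A run that has halted continues with idle steps.

A *task* is a class $\mathcal C$ of pairs $(g,g')$ together with a class $S$ of targets, each of which has an extension in every $g'$ that occurs. A protocol *solves* the task if, for every pair in $\mathcal C$ and every lesson with target in $S$, the teacher finishes each of its turns and the run converges correctly.¹

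### 2.2. Three kinds of protection

We use two settings.

- In the *recursive setting*, that of Angluin and Krikis, boxes are total recursive and targets are partial recursive.
- In the *bounded setting*, the learner's box is any bounded box, and the teacher's box and the target are arbitrary.

Presentations and message sequences are arbitrary in both. The following definitions are relative to the setting.

A protocol is *box-proof* for a task if it never converges incorrectly when the teacher's box occurs in the task, whatever the lesson and the learner's box.

It is *teacher-proof* for a task if it never converges incorrectly when the learner's box occurs in the task, whatever the presentation and whatever infinite sequence of messages replaces the teacher.

A learner is *safe* if it never converges incorrectly, whatever the box, the presentation and the messages. Angluin and Krikis call this box-and-teacher-proof. A protocol is safe if its learner is.

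### 2.3. Two lemmas about running times

Both lemmas isolate arguments of Angluin and Krikis, which build on those of Blum and Blum.

Suppose a learner has some procedure for obtaining numbers $z_0,z_1,\ldots$. The *timed search* runs through stages $\langle j,m\rangle=0,1,2,\ldots$. A stage begins by conjecturing $j+1$ and then $j$. For $k=0,1,\ldots$ it then obtains $z_k$, unless that number is already stored. If entry $k$ of $I$ is a pair $(x_k,y_k)$, it tests whether

$$G_j(x_k)\le\max(m,z_k)\quad\text{and}\quad g_j(x_k)=y_k .$$

The stage ends when a test fails. We write $L^*$ for the timed search that takes $z_k$ to be the $k$th message.

**Lemma 1.** *If every attempt to obtain a number $z_k$ finishes, the timed search does not converge incorrectly. If in addition some $g_j$ extends $f$ and $G_j(x_k)\le z_k$ for all but finitely many entries $(x_k,y_k)$, it converges correctly. In particular, $L^*$ is safe in both settings.*

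**Proof:** Each stage causes a mind change. So the search converges only if some stage lasts forever, and the conjecture of that stage passes the test on every example. Under the second hypothesis, take $m$ above the costs of the finitely many exceptions. The search cannot get past stage $\langle j,m\rangle$. $\square$

Given a run and a point $x$ in the domain of its target, define the *waiting time* $w(k,x)$ as follows. It is 0 if no conjecture is made in the first $k$ steps. Otherwise let $j$ be the current conjecture after step $k$. Then $w(k,x)$ is the least $s$ such that either $G_j(x)\le s$ or there is a mind change in steps $k+1,\ldots,k+s$.

**Lemma 2.** *If a run does not converge incorrectly, then $w(k,x)$ is defined, and can be computed with finitely many queries to $g$, $g'$ and $I$. If the run converges correctly to $j$, then for all large $k$ we have $w(k,x)=G_j(x)$ for every $x$ in the domain of the target.*

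**Proof:** Simulate the run while trying $s=0,1,\ldots$. If this never stops, the run converges to $j$ and $g_j(x)$ is undefined, so it converges incorrectly. Once the final conjecture has been made, the simulation can stop only at $s=G_j(x)$. $\square$

## 3. Boxes that need not be recursive

Call a teacher a *lecturer* if its messages do not depend on the contents of the learner's messages.

**Theorem 1.** *In the bounded setting, every task solved by a box-proof protocol is solved by the safe learner $L^*$ together with a lecturer.*

**Proof:** Let $(L,T)$ be the protocol. Fix a teacher's box $g'$ from the task and a lesson for it. Suppose entry $k$ of the presentation is $(x_k,y_k)$.

Consider the computation of $w(k,x_k)$ as the learner's box varies. Form the tree of its possible computations, branching at each new query $g(j,x,s)$ over the answers $?,0,\ldots,\rho(j,x,s)$. This tree is finitely branching. The answers along any branch extend to a bounded box, so by box-proofness and Lemma 2 every branch ends. By König's lemma the tree is finite.

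With access to $g'$ and the lesson, a teacher can therefore explore the whole tree and find the largest waiting time at a leaf. The lecturer sends this number as $z_k$. It sends 0 if entry $k$ is a pause.

Now let $(g,g')$ and the target belong to the task. The original run converges correctly to some $j$. By Lemma 2, $G_j(x_k)=w(k,x_k)\le z_k$ for all large $k$. By Lemma 1, $L^*$ converges correctly. $\square$

The compactness step is the one used to turn an everywhere total reduction into a truth-table reduction (Rogers, 1967). Applied to both boxes, it gives a version of the theorem of Angluin and Krikis that has no restriction to primitive recursive boxes.

**Corollary 1.** *Let $\mathcal G'$ consist of all bounded boxes, or of a single recursive box. Suppose that $(L,T)$ never converges incorrectly when $g$ is bounded and $g'\in\mathcal G'$. Then there is a total recursive $b$ with the following property. If $g$ is bounded, $g'\in\mathcal G'$, and $L(g)$ learns every function $g'_i$ from $T(g')$, then $g$ is $b$-related to $g'$.*

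**Proof:** Use the lesson with target $g'_i$ and index $i$ in which entry $\langle x,s\rangle$ is $(x,g'_i(x))$ if $G'_i(x)=s$, and is a pause otherwise.

Consider the procedure that, given $(i,x,s)$, returns $w(x,x)$ for this lesson if $G'_i(x)=s$, and returns 0 otherwise. It halts for all the pairs $(g,g')$ in question. As above, its maximum $B(i,x,s)$ over these pairs is finite and computable. Here we also branch on the answers of $g'$, unless $g'$ is the fixed recursive box.

Put $b(x,s)=\max_{i\le x}B(i,x,s)$. If the run for $i$ converges correctly to $j$, then Lemma 2 gives $G_j(x)\le b(x,G'_i(x))$ for all large $x$ in the domain of $g'_i$. $\square$

## 4. Recursive boxes

A branch of the tree in Theorem 1 need not be consistent with any recursive box. We use this to let a learner read arbitrarily large numbers from a bounded box without risk.

Kleene (1952) constructed an infinite recursive binary tree with no infinite recursive branch. Let $v_0,v_1,\ldots$ list effectively the minimal strings outside this tree. There are infinitely many, and every recursive binary sequence begins with exactly one of them.

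A *table* is a function $p:\mathbf N\times\mathbf N^{<\omega}\to\mathbf N$, with values written $p_x(\sigma)$. A box *displays* $p$ if program 0 computes the constant 1, and its cost on input $\langle\langle x,\sigma\rangle,m\rangle$ is bit $m$ of the sequence $v_{p_x(\sigma)}000\cdots$.

To *read* entry $(x,\sigma)$ from a box, ask for $g(0,\langle\langle x,\sigma\rangle,m\rangle,0)$ for $m=0,1,\ldots$. Record 1 for each $?$ and 0 for each number. Stop when the recorded string is some $v_n$, and return $n$. Reading recovers a displayed table. It also finishes on every recursive box, however defective.

For a table $p$ and a *delay* $h:\mathbf N\to\mathbf N\cup\{\infty\}$, define a box $B(p,h)$ as follows. Program 0 displays $p$. Program $j+1$ outputs $t_j(x)$ at cost $M_j(x)+h(x)$, and is undefined if $h(x)=\infty$. Each program answers $?$ below its cost and gives its output from then on.

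The box $B(p,h)$ is bounded. If $p$ and $h$ are recursive and $h$ is finite everywhere, it is recursive and acceptable.

**Theorem 2.** *In the recursive setting there are a safe protocol and an acceptable box $g'$ with the following property. For every total recursive $b$, the protocol teaches all the partial recursive functions to some bounded acceptable box that is not $b$-related to $g'$.*

**Proof:** Let $g'=B(0,0)$. For each entry $(x_k,y_k)$ the teacher sends $G'_i(x_k)$. The learner runs the timed search. It takes $z_k$ to be one plus this message plus the number it reads from entry $(x_k,\emptyset)$ of its own box. For a pause it takes $z_k=0$.

By Lemma 1 the learner is safe. By the same lemma it learns every partial recursive function in $B(p,h)$ whenever $p_x(\emptyset)=h(x)$ for all $x$.

Given $b$, let $g'_i$ be the zero function and put $h(x)=b(x,G'_i(x))+1$. Every program for the zero function in $B(p,h)$ costs at least $h(x)$ on every input $x$. So this box is not $b$-related to $g'$. $\square$

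## 5. Can the two protections be combined?

From now on we work in the recursive setting and consider the following question.

> If a task is solved by a protocol that is box-proof and teacher-proof, must it be solved by a safe protocol?

### 5.1. When every teacher serves every learner

We begin with a case in which the answer is yes.

**Theorem 3.** *Let $\mathcal C=\mathcal G\times\mathcal G'$, where $\mathcal G$ is nonempty and $\mathcal G'$ contains an acceptable box. If a box-proof protocol solves $(\mathcal C,S)$, then so does a safe protocol whose teacher is a lecturer.*

**Proof:** Let $(L,T)$ be the given protocol. Fix $d\in\mathcal G$ and an acceptable $d'\in\mathcal G'$, with costs $D$ and $D'$. Both boxes are recursive, so both can be built into the new machines. Since $d'$ is acceptable, there is a recursive $r$ with $d'_{r(j)}=d_j$ for all $j$.

The new teacher privately simulates $L(d)$ and $T(g')$ on the actual lesson. For entry $(x_k,y_k)$ it finds the least $n\ge k$ such that the conjecture $j$ current after step $n$ satisfies $D_j(x_k)\le n$. It sends the pair $(r(j),D'_{r(j)}(x_k))$. When $f\in S$ the simulated run converges correctly, so $n$ exists. The first components of these messages then stabilize at an index $i^*$ such that $d'_{i^*}$ extends $f$.

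For each $i$, define a presentation $I^i$. Its entry $\langle k,s\rangle$ is $(x_k,y_k)$ if entry $k$ of $I$ is that pair, $D'_i(x_k)\le s$, and $d'_i(x_k)=y_k$. Its other entries are pauses. Thus $I^i$ presents the intersection of the graphs of $f$ and $d'_i$. This is a partial recursive function, and $d'_i$ extends it.

The new learner runs the timed search. On receiving $(i,s)$ for entry $(x_k,y_k)$, it checks that $D'_i(x_k)\le s$ and $d'_i(x_k)=y_k$. If the check fails, or the entry is a pause, it puts $z_k=0$. Otherwise it puts $z_k=w(k,x_k)$, computed for the run of $L(g)$ and $T(d')$ on $I^i$ with index $i$.

That run is on a genuine lesson for $d'$ whose target is defined at $x_k$. By box-proofness and Lemma 2, the computation finishes for every recursive $g$ and every message. So the new learner is safe.

If $(g,g')\in\mathcal C$ and $f\in S$, then $I^{i^*}$ presents $f$, and the run of $L(g)$ and $T(d')$ on it converges correctly. Lemmas 2 and 1 show that the new learner converges correctly too. $\square$

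This lecturer ends up sending a program for the target in a fixed programming system. Under the hypotheses of Theorem 3, teaching thus reduces in the limit to "outright coding," accompanied by running times.

### 5.2. Tasks that require a dialogue

A *row* is a pair $(p_x,q_x)$ of functions from $\mathbf N^{<\omega}$ to $\mathbf N$, each nonzero at only finitely many arguments. The learner will hold $p_x$ and the teacher $q_x$.

The *chase* of a row starts with the empty sequence $\sigma$. It repeatedly appends $q_x(\sigma)$ if $\sigma$ has even length, and $p_x(\sigma)$ if $\sigma$ has odd length. It stops at the first even number appended. We write that number as $2h(x)$ and call $h(x)$ the delay of the row. Finiteness of the support of either one of the two functions is enough to stop the chase.

An odd number $2\langle\beta,m\rangle+1$ contributed by $q_x$ has *mark* $\beta$. Let $W$ be a recursive linear order on $\mathbf N$. A row is *valid* if the marks along its chase strictly decrease in $W$.

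An *instance* is a sequence of valid rows, one for each $x$. It determines tables $p,q$ and a delay $h$. An instance is *recursive* if the finite list of nonzero entries of row $x$ can be computed from $x$. It is *finite* if almost all its rows are identically zero.

Let $\mathcal C_W$ consist of the pairs $(B(p,h),B(q,0))$ given by recursive instances. All these boxes are bounded and acceptable.

Next we measure how long a safe learner $L$ can be kept waiting. A *stall* consists of a recursive box, a recursive presentation, and a finite computation of $L$, on arbitrary messages, at the end of which the current conjecture is wrong. The finite sequences of further messages that $L$ would receive in full without changing its mind form a tree. By safety this tree has no infinite branch, so it has an ordinal rank. The *patience* of $L$ is the supremum of these ranks over all stalls.

**Lemma 3.** *The patience of a safe learner is less than $\omega_1^{CK}$.*

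**Proof:** Describe stalls by indices for the box and the presentation, together with the finite computation. The set of descriptions is arithmetical, and the associated trees are uniformly recursively enumerable. Placing the trees below a common root gives an arithmetical well-founded tree. By the theorem of Spector (1955), every hyperarithmetical well-founded relation has rank less than $\omega_1^{CK}$. $\square$

**Theorem 4.** *Let $W$ be a recursive linear order on $\mathbf N$. Consider the task of teaching all the partial recursive functions on $\mathcal C_W$.*

1. *The task is solved by a protocol that is box-proof and teacher-proof.*
2. *It is solved by a safe protocol if and only if $W$ is a well-order.*
3. *If a safe protocol teaches even the zero function on $\mathcal C_W$, then $W$ is a well-order, and the patience of the learner is at least the order type of $W$.*

We shall use the lower bound twice, so we state it in a general form. A *frame* consists of a total recursive target $f$, an index $i$, and two algorithms.

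- The first computes a learner's box from any table $p$ and any delay $h$, using entries of $p$ and tests of the form "$h(x)\le u$." If $h$ takes the value $\infty$, no program in this box computes $f$.
- The second computes a teacher's box from any table $q$. Program $i$ of this box always computes $f$.

Given a frame and a protocol, the *run on an instance* uses these boxes, the index $i$, and the presentation of $f$ in increasing order. A *change* is either the first conjecture or a mind change.

The *diagonal search* starts with the empty sequence $c_0$ of rows. At stage $n$ it looks for a finite sequence $c_{n+1}$ of valid rows, properly extending $c_n$, on which the run makes $n+1$ changes before consulting any later row. This search is effective. If every stage finishes, it produces a recursive instance on which the protocol does not converge. Otherwise we say that it *sticks*.

**Lemma 4.** *Fix a frame and a safe protocol. Suppose that the diagonal search sticks. Suppose also that on every finite instance the teacher finishes each turn and the run converges correctly. Then $W$ is a well-order, and its order type is at most the patience of the learner.*

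The proof is in the Appendix.

**Proof of Theorem 4:** For each entry $(x_k,y_k)$, the teacher sends $G'_i(x_k)$. The two parties then carry out the chase for row $x_k$, each reading its entries from its own box and sending them to the other. The learner runs the timed search with

$$z_k=G'_i(x_k)+h(x_k)+1,$$

and with $z_k=0$ at pauses. On $\mathcal C_W$ we have $g_i=g'_i$ and $G_i(x_k)\le z_k$. By Lemma 1 the protocol solves the task.

If the teacher's box comes from an instance, then its table stops every chase, whatever recursive box the learner has. If the learner's box comes from an instance, then its table stops every chase, whatever messages arrive. Lemma 1 now gives part 1.

Suppose $W$ is a well-order. Let the learner abandon a chase, and put $z_k=0$, as soon as the teacher's marks fail to decrease. Then every chase ends, for every recursive box and every message sequence. The learner is safe, and its behavior on $\mathcal C_W$ is unchanged.

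For part 3, use the frame given by $B(p,h)$, $B(q,0)$ and the zero function. The diagonal search sticks, because the protocol succeeds on all recursive instances. Lemma 4 applies. This also completes part 2. $\square$

**Corollary 2.** *There is a task, with bounded acceptable boxes on both sides, that is solved by a box-proof and teacher-proof protocol but by no safe protocol.*

**Proof:** Let $W$ be the reverse of the usual order on $\mathbf N$. $\square$

**Corollary 3.** *For every safe learner $L$ there is a task that some safe protocol solves, but that $L$ does not solve with any teacher.*

**Proof:** By Lemma 3 there is a recursive well-order $W$ whose type exceeds the patience of $L$. Apply Theorem 4. $\square$

### 5.3. Separate classes of learners and teachers

Like $b$-relatedness, the class $\mathcal C_W$ restricts which teacher is paired with which learner. The question of Angluin and Krikis can also be read as asking for two classes, with all pairings allowed. By Theorem 3, no teacher's box in such a counterexample can be acceptable. Their definition of box-proofness asks only that the teacher's box be universal, and this leaves enough room.

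**Theorem 5.** *There are a class $\mathcal G$ of bounded acceptable boxes, a class $\m G'$ of universal boxes, and a class $S$ of constant functions such that the task $(\mathcal G\times\mathcal G',S)$ is solved by a box-proof and teacher-proof protocol, but by no safe protocol.*

**Proof:** Let $W$ be the reverse of the usual order. List all protocols as $(L_e,T_e)$ for $e\ge2$. Let $f_e$ be the constant function $e$, and let $S=\{f_e:e\ge2\}$.

*The frames.* The frame $F_e$ has target $f_e$ and index 1. Its learner's box is like $B(p,h)$, except that the delay is charged only to computations whose output is $e$. In its teacher's box, program 0 displays $q$ and program 1 computes $f_e$ at cost 0. The remaining programs are those of a fixed recursive box $d$, which we now construct.

Let $P_e$ be the diagonal search for $(L_e,T_e)$ in $F_e$. Call $e$ *active* if $P_e$ does not stick. In that case let $h_e$ be the delay of the instance it produces. Define partial recursive *gates* as follows.

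- $\gamma_{e,\infty}(x)$ waits until $P_e$ has fixed row $x$, and returns the delay of that row.
- For $n\in\mathbf N$, $\gamma_{e,n}(x)$ is 0 if $P_e$ finishes at most $n$ stages in its first $x$ steps, and is undefined otherwise.

If $e$ is active, its only total gate is $\gamma_{e,\infty}=h_e$. If $e$ is not active, some $\gamma_{e,n}$ is total.

For each $e\ge2$, each $n\in\mathbf N\cup\{\infty\}$ and each $j$, the box $d$ has a program that first computes $\gamma_{e,n}(x)$. It then outputs $e$ if $x=0$, and $t_j(x)$ otherwise. Its cost is the maximum of the gate's value and the number of steps taken. For each $j$, the box also has three programs without gates. They agree with $t_j$ on positive inputs, are respectively 0, 1 and undefined at 0, and cost the number of steps taken.

This description is circular, since $P_e$ consults $d$. However, given any index to be used in place of $d$ inside the searches, it effectively yields a total recursive box: the answer at $s$ needs only $s$ steps of simulation. The recursion theorem therefore supplies $d$.

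The box $d$ is universal, because every $e$ has a total gate. If $e$ is active, every program of $d$ that computes $f_e$ costs at least $h_e(x)$ on every input $x$.

*The classes.* For each $e$, put into $\mathcal G$ and $\mathcal G'$ the boxes that $F_e$ assigns to the following instances: the one produced by $P_e$ if $e$ is active, and all finite instances otherwise.

*A protocol with both protections.* Choose effectively an index $c(e)$ with $t_{c(e)}=f_e$, and put $r(x)=\max_{e\le x}M_{c(e)}(x)$. Use the protocol from part 1 of Theorem 4, but let $z_k$ be the sum of $G'_i(x_k)$, the result of the chase, and $r(x_k)$. All displayed rows have finite support, so the protocol is box-proof and teacher-proof as before.

Suppose the learner's box comes from $F_e$. If the target is not $f_e$, or if $e$ is not active, then on almost all inputs no delay is charged for computing the target. The term $r(x_k)$ suffices.

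Otherwise the target is $f_e$ and $e$ is active. If the teacher's program belongs to $d$, then $G'_i(x_k)\ge h_e(x_k)$. If not, it is program 1 of a box from $F_e$. The two boxes then come from the same instance, and the chase returns $h_e(x_k)$.

In every case some program for the target meets the bounds $z_k$, except perhaps on finitely many inputs. Taking $m$ above its costs on those inputs gives a stage of the timed search that never ends. So the run converges correctly.

*No safe protocol.* Suppose $(L_e,T_e)$ is safe and solves the task. If $e$ is active, the protocol fails on the instance produced by $P_e$. If $e$ is not active, Lemma 4 says that $W$ is a well-order. Both cases are contradictions. $\square$

## 6. Discussion

The optimality of running-time hints depends on the defects against which the learner must be protected. If every bounded box is a possible defect, a teacher can anticipate all of them, and a lecture on running times replaces any box-proof protocol. If only recursive boxes are possible, the learner can rely on computations whose length the teacher cannot foresee. Dialogue then adds power, and separate protection against two defects is weaker than protection against their combination.

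Our counterexamples store information in the running times of one program. It would be interesting to find natural conditions on recursive boxes, weaker than primitive recursiveness, that exclude such examples. Theorem 4 also gives only a lower bound on the patience required for each $W$, and we have not determined the least value. Finally, the lecturer of Theorem 1 explores a finite tree for which we give no useful size bound. Whether a comparable theorem holds for efficient teachers remains open.

## Appendix

We prove Lemma 4. The first step is a form of the locking argument of Blum and Blum (1975).

Suppose the diagonal search sticks at stage $n$, and let $c_n$ consist of rows $0,\ldots,X-1$. On every instance extending $c_n$, the run makes exactly $n$ changes. It makes at least $n$ by the choice of $c_n$, and one more would allow stage $n$ to finish. Since the run converges on finite instances, $n\ge1$.

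Let $\tau$ be the step of the $n$th change, and let $j$ be the conjecture made then. No row numbered $X$ or higher has been consulted by step $\tau$.

Fix the rows below $X$ as in $c_n$, and make all rows above $X$ zero. We experiment with row $X$, writing $p$ and $q$ for its two functions. In all the experiments, every test "$h(X)\le u$" is answered no.

**The construction.** We build one function $p$, shared by all the experiments. For each finite $W$-decreasing sequence $\delta$ we also build:

- a finite continuation $R_\delta$ of the run, ending with the learner in control;
- a finite partial function $q_\delta$, containing the entries consulted by the teacher in $R_\delta$;
- a sequence $\sigma_\delta$ of odd numbers, of even length, which is an initial part of the chase of $p$ and $q_\delta$ and has marks $\delta$.

We maintain the condition that $q_\delta(\sigma_\delta)$ is undefined. For the empty $\delta$, the run ends at step $\tau$, and both $q_\delta$ and $\sigma_\delta$ are empty.

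Enumerate the decreasing sequences effectively, with each one after its prefixes. To handle $\delta\beta$, resume $R_\delta$ with a copy $q$ of $q_\delta$, and write $\sigma=\sigma_\delta$. Whenever an undefined entry of $p$ or $q$ is consulted, set it to 0, except for the entry $q(\sigma)$. There are two phases.

1. Continue the run until the teacher consults $q(\sigma)$.
2. Put $q(\sigma)=a=2\langle\beta,m\rangle+1$, choosing $m$ so that $p(\sigma a)$ is still undefined. Continue until the teacher finishes its turn. Then choose an odd $b$ such that $q(\sigma ab)$ is still undefined, and put $p(\sigma a)=b$.

The choices are possible because only finitely many entries are defined at any time. The resulting run and function are $R_{\delta\beta}$ and $q_{\delta\beta}$, and we put $\sigma_{\delta\beta}=\sigma ab$. After each such extension, set the least undefined entry of $p$ to 0.

**No experiment contains a mind change after step $\tau$.** Interrupt an extension at any moment. Choose $z$ larger than every $u$ for which the learner has tested "$h(X)\le u$." In phase 1, put $q(\sigma)=2z$. In phase 2, put $p(\sigma a)=2z$. Set all remaining entries to 0.

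This gives a valid row with delay $z$, consistent with every answer given so far. The experiment is therefore an initial part of the run on a finite instance extending $c_n$. Such a run makes no change after step $\tau$.

**Every extension finishes.** Suppose first that the teacher keeps control forever. The learner has then made only finitely many tests, so we can choose $z$ as above. If the experiment stays in phase 1, the teacher never consults $q(\sigma)$. If it reaches phase 2, the entry $p(\sigma a)$ is not available to the teacher. The completion just described is therefore consistent with the whole infinite experiment. It gives a finite instance on which the teacher fails to finish a turn, contrary to hypothesis.

The other possibility is that phase 1 lasts forever and the teacher finishes every turn it is given. Complete $p$ with zeros. It has finite support, so together with $h(X)=\infty$ it defines a recursive learner's box. No program in this box computes $f$. Yet the learner converges to $j$ on the messages of the experiment, padded to an infinite sequence if necessary. This contradicts safety.

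**Conclusion.** All extensions finish, so $p$ is total recursive. With $h(X)=\infty$ it defines a single recursive box $g$, consistent with every $R_\delta$, in which the conjecture $j$ is wrong. The learner's computation up to step $\tau$, with this box, is thus a stall.

Map $\delta$ to the sequence of messages that the learner receives after step $\tau$ in $R_\delta$. This sequence belongs to the tree of the stall. Every extension includes the end of a teacher's turn, so proper extensions of $\delta$ map to proper extensions of its image.

The tree of the stall is well founded. Hence so is the tree of $W$-decreasing sequences, and its rank is no larger. Therefore $W$ is a well-order. Its order type is the rank of its tree of decreasing sequences, which is at most the patience of the learner. $\square$

## Notes

1. Angluin and Krikis assume that even a defective teacher always replies. We require the same of the intended teacher in a successful run. Otherwise a teacher could produce convergence simply by freezing the learner.
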